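# Convergence rates of wavelet density estimation under negative dependence: a short proof and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2019) stated that wavelet thresholding estimates a compactly supported Besov density from a negatively dependent (ND) sample at the $L^p$ rates known for independent data. We show that this statement is false: no estimator attains those rates, even for negatively associated samples. One short argument then proves two corrected versions. The stated rates hold, for the same estimator, if the events $\{X_i\in I\}$ are negatively dependent for each bounded interval $I$. Under ND alone, slower rates hold, and they are optimal up to logarithmic factors. The lower bounds assume that the radius of the Besov ball exceeds the norm of some density in the class.

**Keywords:** Wavelet estimator; Density function; Negatively dependent; Besov space; Lower bound

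## 1 Introduction

A sample $X_1,\dots,X_n$ is *negatively dependent* (ND) when

$$\mathbf P(X_i\le x_i\text{ for all }i)\le\prod_i\mathbf P(X_i\le x_i),\qquad \mathbf P(X_i>x_i\text{ for all }i)\le\prod_i\mathbf P(X_i>x_i)$$

for all real $x_1,\dots,x_n$. It is *negatively associated* (NA), a stronger property, when bounded coordinatewise nondecreasing functions of disjoint sets of the variables always have nonpositive covariance. Throughout, the $X_i$ have a common law $\mu$ with density $f$.

The $L^p$ rates of wavelet thresholding for independent samples are due to Donoho et al. [4]. Gannaz and Wintenberger [5] extended them to stationary sequences with suitably decaying covariances, and Li et al. [10] studied kernel estimators under a condition weaker than ND. The main theorem of Xu [12, Theorem 3.1] asserts that the rates of [4] hold for every ND sample.

**That theorem is false as stated, so it has no proof at its stated strength.** The argument in [12, Lemma 2.2] splits the scaling function as $\phi=\tilde\phi-\bar\phi$, with both parts nonnegative and nondecreasing, and then uses $\tilde\phi\in L^2(\mathbb R)$. But the only nonnegative nondecreasing function in $L^2(\mathbb R)$ is zero. The variance bound in [12, Lemma 3.3] has the same defect.

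Sections 2 and 3 prove what can be kept: the original conclusion under a corrected hypothesis, and a corrected conclusion under the original hypothesis. Section 4 gives the counterexample, which also shows that the corrected exponent is best possible.

For an interval $I$, consider the inequalities

$$\mathbf P(X_i\in I\text{ for all }i\in A)\le\mu(I)^{|A|},\qquad \mathbf P(X_i\notin I\text{ for all }i\in A)\le(1-\mu(I))^{|A|},\tag{1}$$

required for every $A\subseteq\{1,\dots,n\}$. Our two hypotheses are indexed by $d\in\{1,2\}$.

- $(C_1)$: The inequalities (1) hold for every bounded interval $I$.
- $(C_2)$: The sample is ND. In particular, (1) holds for every half-line $I=(-\infty,y]$.

Independent samples satisfy both.

Fix $1\le p<\infty$, $1\le r,q\le\infty$, $s>1/r$ and $L,H>0$. As in [12], the class $\mathcal F$ consists of the densities $f\in B^s_{r,q}(\mathbb R)$ with Besov norm $\|f\|_{srq}\le L$ whose support lies in an interval of length less than $H$. Put

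$$s'=s-\Big(\frac1r-\frac1p\Big)_+,\qquad \gamma_d=\min\Big\{\frac{s}{2s+d},\ \frac{s'}{2(s-1/r)+d}\Big\}.\tag{2}$$

The first entry is the minimum exactly when $r\ge dp/(2s+d)$, and always $\gamma_2<\gamma_1$. The three cases of [12, Theorem 3.1] cover $r<p$ and leave the powers of $\ln n$ unspecified. Together they say that, for ND samples and some $\theta\in\mathbb R$,

$$\sup_{f\in\mathcal F}\mathbf E\|\hat f_n^{\rm non}-f\|_p^p\lesssim(\ln n)^\theta n^{-\gamma_1p}.\tag{3}$$

Constants implicit in $\lesssim$, $\gtrsim$ and $\sim$ do not depend on $n$, $j$, $k$, $f$ or the joint law of the sample. Risk bounds are understood for large $n$.

Let $\phi$ be a compactly supported orthonormal scaling function of class $C^t$, with $t>\max\{s,1\}$, and let $\psi$ be the associated compactly supported wavelet. For $w\in\{\phi,\psi\}$ write $w_{j,k}(x)=2^{j/2}w(2^jx-k)$. Set $\alpha_{j,k}=\int f\phi_{j,k}$, $\beta_{j,k}=\int f\psi_{j,k}$ and $P_jf=\sum_k\alpha_{j,k}\phi_{j,k}$. We use three standard results.

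**Theorem 1.1** (see [6]) *One has*

$$\|f\|_{srq}\sim\|\alpha_{0,\cdot}\|_r+\big\|\{2^{j(s+1/2-1/r)}\|\beta_{j,\cdot}\|_r\}_{j\ge0}\big\|_q .$$

*For $s>1/r$, each $f\in B^s_{r,q}(\mathbb R)$ is continuous and $\|f\|_\infty\lesssim\|f\|_{srq}$.*

**Theorem 1.2** (see [6]) *For $w\in\{\phi,\psi\}$, one has $\|\sum_kc_kw_{j,k}\|_p\sim2^{j(1/2-1/p)}\|c\|_p$.*

**Theorem 1.3** (Joag-Dev and Proschan [7]) *NA variables are ND. The following are NA: unions of independent NA families; nondecreasing functions of disjoint subsets of an NA family; a uniformly random permutation of a fixed list of numbers.*

For $f\in\mathcal F$ and $j\ge0$, only $O(2^j)$ of the supports of the $w_{j,k}$ meet that of $f$. Hence Theorem 1.1 gives, for every $\nu>0$,

$$\|\beta_{j,\cdot}\|_\nu\lesssim2^{-j(s+1/2-\max\{1/r,1/\nu\})}.\tag{4}$$

This uses Hölder's inequality if $\nu<r$, and $\|\cdot\|_\nu\le\|\cdot\|_r$ otherwise. Taking $\nu=p$ and summing over levels with Theorem 1.2, we get

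$$\|f-P_jf\|_p\lesssim2^{-js'}.\tag{5}$$

## 2 Linear estimators

Define

$$\hat\alpha_{j,k}=\frac1n\sum_{i=1}^n\phi_{j,k}(X_i),\qquad\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\psi_{j,k}(X_i),\qquad\hat f_n^{\rm lin}=\sum_k\hat\alpha_{j_0,k}\phi_{j_0,k}.$$

If the support of $w_{j,k}$ misses that of $f$, the true coefficient vanishes, and so does the empirical one almost surely. Thus it makes no difference whether these indices are omitted, as they are in [12].

The next lemma is the only probabilistic input to the upper bounds. It combines Chernoff's bound for negatively correlated indicators [11] with the familiar representation of a function of bounded variation as a mixture of indicators (compare [1]).

**Lemma 2.1** *Let $f\in\mathcal F$ and assume $(C_d)$. Let $\Delta$ be $\hat\alpha_{j,k}-\alpha_{j,k}$ or $\hat\beta_{j,k}-\beta_{j,k}$, with $j\ge0$. There is a constant $C_0$ such that, with $\sigma_j=C_02^{j(d-1)/2}n^{-1/2}$,*

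$$\mathbf E\exp(u|\Delta|/\sigma_j)\le2e^{u^2}\qquad\text{whenever }u\ge0\text{ and }u^22^j\le n.$$

*Proof* Let $I$ satisfy (1). Put $Y_i=\mathbf 1_I(X_i)$ and $S(I)=\sum_i(Y_i-\mu(I))$. Write $e^{\tau Y_i}=1+(e^\tau-1)Y_i$ if $\tau\ge0$, and $e^{\tau Y_i}=e^\tau+(1-e^\tau)(1-Y_i)$ if $\tau<0$. The coefficients are nonnegative, so we may expand the product over $i$ and apply (1) to each term. For $|\tau|\le1$ this gives

$$\mathbf Ee^{\tau S(I)}\le e^{-n\tau\mu(I)}\big(1+\mu(I)(e^\tau-1)\big)^n\le e^{n\mu(I)\tau^2}.\tag{6}$$

Let $[a,b]$ be the smallest interval containing the support of $w_{j,k}$. For $y\in[a,b]$, take $I_y=[a,y]$ if $d=1$ and $I_y=(-\infty,y]$ if $d=2$. Then $I_y$ satisfies (1). Since $\|f\|_\infty\lesssim1$, we have $\mu(I_y)\le m:=M2^{j(d-2)}$ for a constant $M\ge1$. In both cases $w_{j,k}(x)=-\int_a^b\mathbf 1_{I_y}(x)w_{j,k}'(y)\,dy$ for all $x$, so

$$n\Delta=-\int_a^bS(I_y)\,w_{j,k}'(y)\,dy .$$

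Thus $W=n\Delta/(2^{j/2}\|w'\|_1)$ is a weighted average of the variables $\pm S(I_y)$. Jensen's inequality and (6) give $\mathbf Ee^{\tau W}\le e^{nm\tau^2}$ for $|\tau|\le1$. Take $\tau=\pm u/\sqrt{nm}$, which is allowed because $m\ge2^{-j}$, and add the two bounds. The lemma follows with $C_0=\sqrt M\max\{\|\phi'\|_1,\|\psi'\|_1\}$. □

**Theorem 2.1** *Assume $(C_d)$ and take $2^{j_0}\sim n^{1/(2s'+d)}$. Then*

$$\sup_{f\in\mathcal F}\mathbf E\|\hat f_n^{\rm lin}-f\|_p^p\lesssim n^{-s'p/(2s'+d)}.$$

*Proof* Whenever $1\le2^{j_0}\le n$, Lemma 2.1 with $u=1$ gives $\mathbf E|\hat\alpha_{j_0,k}-\alpha_{j_0,k}|^p\lesssim\sigma_{j_0}^p$. By Theorem 1.2,

$$\mathbf E\|\hat f_n^{\rm lin}-P_{j_0}f\|_p^p\lesssim2^{j_0p/2}\sigma_{j_0}^p\lesssim(2^{j_0d}/n)^{p/2}.\tag{7}$$

Combine this with (5). □

## 3 Nonlinear estimators

Let $r<p$ and write $\gamma=\gamma_d$. The hard thresholding estimator is

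$$\hat f_n^{\rm non}=\hat f_n^{\rm lin}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta^*_{j,k}\psi_{j,k},\qquad\hat\beta^*_{j,k}=\hat\beta_{j,k}\mathbf 1\{|\hat\beta_{j,k}|>\lambda_j\},$$

where, for any fixed real numbers $a_0,a_1$,

$$\lambda_j=c\,2^{j(d-1)/2}\sqrt{j/n},\qquad2^{j_0}\sim(\ln n)^{a_0}n^{(1-2\gamma)/d},\qquad2^{j_1}\sim(\ln n)^{a_1}n^{\gamma/s'}.\tag{8}$$

For $d=1$ this includes the estimator of [12, (15) and (26)]. That estimator has $(a_0,a_1)=(\frac{p-r}{r(2s+1)},0)$ if $r>p/(2s+1)$, and $(a_0,a_1)=(0,-\gamma/s')$ otherwise.

**Theorem 3.1** *Let $r<p$ and assume $(C_d)$. If the constant $c$ in (8) is large enough, then for some $\theta\in\mathbb R$,*

$$\sup_{f\in\mathcal F}\mathbf E\|\hat f_n^{\rm non}-f\|_p^p\lesssim(\ln n)^\theta n^{-\gamma_dp}.$$

*Proof* Since $s>s'>s-1/r>0$, definition (2) gives $0<(1-2\gamma)/d<\gamma/s'<1$. So for large $n$ we have $j_0\le j_1$, $j_0\sim j_1\sim\ln n$ and $j_12^{j_1}\le n$. Write

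$$\hat f_n^{\rm non}-f=(\hat f_n^{\rm lin}-P_{j_0}f)+(P_{j_1+1}f-f)+\sum_{j=j_0}^{j_1}D_j,\qquad D_j=\sum_k(\hat\beta^*_{j,k}-\beta_{j,k})\psi_{j,k}.$$

By (5), (7) and (8), the first two terms satisfy the required bound.

Let $\Omega$ be the event that $|\hat\beta_{j,k}-\beta_{j,k}|\le\lambda_j/2$ for all $k$ and all $j_0\le j\le j_1$. Lemma 2.1 with $u=\sqrt j$ and Markov's inequality give

$$\mathbf P(\Omega^c)\lesssim\sum_{j\ge j_0}2^je^{\,j-cj/(2C_0)}\lesssim n^{-2p}$$

if $c$ is large. Also $|\hat\beta^*_{j,k}-\beta_{j,k}|\le2\|\psi_{j,k}\|_\infty\lesssim2^{j/2}$, so $\sum_j\|D_j\|_p\lesssim2^{j_1}\le n$. Hence the contribution of $\Omega^c$ to $\mathbf E\|\sum_jD_j\|_p^p$ is $O(n^{-p})$.

On $\Omega$, a retained coefficient has error at most $\lambda_j/2<|\beta_{j,k}|$, and a discarded one has error $|\beta_{j,k}|\le3\lambda_j/2$. In either case,

$$|\hat\beta^*_{j,k}-\beta_{j,k}|\le2\min\{\lambda_j,|\beta_{j,k}|\}\le2\lambda_j^{2\gamma}|\beta_{j,k}|^{1-2\gamma}.$$

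Apply Theorem 1.2, and then (4) with $\nu=(1-2\gamma)p$:

$$\|D_j\|_p\lesssim2^{j(1/2-1/p)}\lambda_j^{2\gamma}\|\beta_{j,\cdot}\|_\nu^{1-2\gamma}\lesssim(j/n)^\gamma\,2^{jE},$$

where

$$\begin{aligned}E&=\gamma d-(1-2\gamma)s-\frac1p+\max\Big\{\frac1p,\frac{1-2\gamma}r\Big\}\\&=\max\big\{\gamma(2s+d)-s,\ \gamma(2(s-1/r)+d)-s'\big\}.\end{aligned}$$

By (2), $E=0$. Summing over the $O(\ln n)$ levels gives $\|\sum_jD_j\|_p\lesssim(\ln n)^{1+\gamma}n^{-\gamma}$ on $\Omega$. □

**Remark 3.1** For $d=1$, Theorem 3.1 is the whole conclusion (3), with the estimator and parameter range of [12]. Besides independent samples, $(C_1)$ covers Latin hypercube samples $X_i=F^{-1}((\pi(i)-U_i)/n)$. Here $F$ is the distribution function of $f$, $\pi$ is a uniform permutation, and the $U_i$ are uniform on $(0,1)$, all independent. Indeed, put $p_l=\mathbf P(X_1\in I\mid\pi(1)=l)$. The indicators $\mathbf 1_I(X_i)$ have the joint law of the $\mathbf 1\{p_{\pi(i)}-U_i\ge0\}$, which are NA by Theorem 1.3.

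**Remark 3.2** The argument in [12] uses the inequalities of Rosenthal and Bernstein, splits the thresholding error into four parts, and sums a series in three regimes. Here Lemma 2.1 replaces both inequalities, one pointwise bound replaces the four parts, and the identity $E=0$ covers all regimes.

The ingredients have precedents. The reduction to an event of uniformly small noise comes from [3], the bound by $\min\{\lambda,|\beta|\}$ appears in [2], and the index $(1-2\gamma)p$ is the one used in maxiset theory [8]. Like the statement in [12], ours does not optimize $\theta$. Sharper logarithmic factors for independent data are in [4].

## 4 Lower bounds

The idea is that negative correlations of order $1/n$ leave room for one coin toss, shared by all the observations, that moves each of them by order $n^{-1/2}$. The coin can therefore choose between two densities whose distribution functions are that close.

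Let $Z=(Z_1,\dots,Z_n)$ be the centered Gaussian vector with density proportional to

$$\exp\Big(-\frac12\sum_iz_i^2-\frac1{2n}\Big(\sum_iz_i\Big)^2\Big).$$

Its variances are $v_n^2=1-1/(2n)$ and its other covariances are $-1/(2n)$. Negatively correlated Gaussian vectors are known to be NA [7]. The next lemma shows that, for $Z$, this survives the coin toss. Its two-dimensional step is Lehmann's likelihood ratio criterion [9].

**Lemma 4.1** *Let $T_+,T_-:\mathbb R\to\mathbb R$ be nondecreasing, with $T_\pm(z)\le T_\mp(z+n^{-1/2})$ for all $z$. Let $\varepsilon$ be a uniform random sign independent of $Z$. Then the variables $X_i=T_\varepsilon(Z_i)$, $1\le i\le n$, are NA.*

*Proof* Partition $\{1,\dots,n\}$ into sets $A,B$ of sizes $a,b\ge1$. We must show that $\operatorname{Cov}(u(X_A),v(X_B))\le0$ for bounded nondecreasing $u,v$. By integrating over level sets, we may assume that $u$ and $v$ take values in $\{0,1\}$.

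Let $U,V$ be the averages of the $Z_i$ over $A$ and $B$. Put $R_A=(Z_i-U)_{i\in A}$ and $R_B=(Z_i-V)_{i\in B}$. Then

$$\sum_iZ_i^2+\frac1n\Big(\sum_iZ_i\Big)^2=|R_A|^2+|R_B|^2+\Gamma(U,V),\qquad\Gamma(x,y)=ax^2+by^2+\frac{(ax+by)^2}n.$$

So $R_A$, $R_B$, $(U,V)$ and $\varepsilon$ are independent, and $(U,V)$ has density proportional to $e^{-\Gamma/2}$. Given $(R_A,R_B)$, the conditional means of $u(X_A)$ and $v(X_B)$ depend only on $R_A$ and $R_B$ respectively, so they are uncorrelated. It therefore suffices to show that the conditional covariance is nonpositive.

Fix $R_A$ and $R_B$. For $\varepsilon=\pm$, the value $u(X_A)$ is a nondecreasing $\{0,1\}$-valued function of $U$, with its jump at some $x_\pm\in[-\infty,\infty]$. The hypothesis gives $x_\mp\le x_\pm+n^{-1/2}$. If either point is infinite, then $u(X_A)$ is constant and we are done. Otherwise write $x_\pm=x_0\mp\xi$. Treating $v$ in the same way, we have almost surely

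$$u(X_A)=\mathbf 1\{U+\varepsilon\xi>x_0\},\qquad v(X_B)=\mathbf 1\{V+\varepsilon\eta>y_0\},\qquad|\xi|,|\eta|\le\frac1{2\sqrt n}.$$

Put $\zeta=(a\xi+b\eta)/n$, so that $|\xi+\zeta|,|\eta+\zeta|\le n^{-1/2}$. The density of $(U+\varepsilon\xi,V+\varepsilon\eta)$ is proportional to

$$h(x,y)=e^{-\Gamma(x,y)/2}\cosh\big(a(\xi+\zeta)x+b(\eta+\zeta)y\big).$$

Since $0<(\ln\cosh)''\le1$,

$$\partial_x\partial_y\ln h\le-\frac{ab}n+ab\,|\xi+\zeta|\,|\eta+\zeta|\le0.$$

Thus $h(x,y)h(x',y')\le h(x,y')h(x',y)$ for $x<x'$ and $y<y'$. Integrate over $x\le x_0<x'$ and $y\le y_0<y'$. Writing $p_{il}$ for the conditional probability that $(u(X_A),v(X_B))=(i,l)$, we obtain $p_{00}p_{11}-p_{01}p_{10}\le0$. The left side is the conditional covariance. □

From now on, fix $f_0\in\mathcal F$ with $\|f_0\|_{srq}<L$. For each $H$, such a density exists once $L$ is large enough. Choose a compact interval $J$ of positive length inside the open set $\{f_0>0\}$. For $\kappa>0$, let $\mathcal G_n$ be the set of functions $g$ that vanish outside $J$ and satisfy

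$$\int g=0,\qquad\|g\|_{srq}\le\kappa,\qquad\sup_x\Big|\int_{-\infty}^xg\Big|\le\frac\kappa{\sqrt n}.$$

These sets are convex and closed in $B^s_{r,q}$, contain $0$, and decrease with $n$.

On $J$, the density $f_0$ is bounded away from zero, and its distribution function lies in $[2\delta,1-2\delta]$ for some $\delta>0$. Let $\Phi$ be the standard normal distribution function. By Theorem 1.1, we can fix $\kappa$ so small that:

- every member of $f_0+\mathcal G_1$ belongs to $\mathcal F$, and its distribution function maps $J$ into $[\delta,1-\delta]$;
- $\Phi^{-1}$ has Lipschitz constant at most $1/\kappa$ on $[\delta,1-\delta]$.

For a density $f$ with distribution function $F$, put $T_f(z)=\min\{x:F(x)\ge\Phi(z/v_n)\}$. Let $\mathbf Q_{n,f}$ be the law of $(T_f(Z_i))_{i\le n}$. Each of its marginals has density $f$.

**Lemma 4.2** *If $f_+,f_-\in f_0+\mathcal G_1$ and $f_+-f_-\in\mathcal G_n$, then $\frac12(\mathbf Q_{n,f_+}+\mathbf Q_{n,f_-})$ is the law of an NA sample with marginal density $\frac12(f_++f_-)$.*

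*Proof* We have $T_{f_\pm}(z)\le x$ if and only if $z\le v_n\Phi^{-1}(F_\pm(x))$. The two functions $v_n\Phi^{-1}\circ F_\pm$ agree outside $J$ and differ by at most $n^{-1/2}$ on $J$. Taking $x=T_{f_\mp}(z+n^{-1/2})$ gives $T_{f_\pm}(z)\le x$. So Lemma 4.1 applies. □

**Lemma 4.3** *There are $g_n\in\mathcal G_n$, $n\ge1$, with $\|g_n\|_p\sim n^{-\gamma_2}$.*

*Proof* Consider $g=\kappa'2^jn^{-1/2}\sum_{k\in\Lambda}\psi(2^j\cdot-k)$, where the summands are supported in disjoint subintervals of $J$. Put $\rho=2^{-j}|\Lambda|$. Since $\int\psi=0$, we have $\int g=0$ and $|\int_{-\infty}^xg|\le\kappa'\|\psi\|_1n^{-1/2}$. By Theorems 1.1 and 1.2,

$$\|g\|_{srq}\sim\kappa'2^{j(s+1)}n^{-1/2}\rho^{1/r},\qquad\|g\|_p\sim\kappa'2^jn^{-1/2}\rho^{1/p}.$$

If $\gamma_2=s/(2s+2)$, take $\rho\sim1$ and $2^j\sim n^{1/(2s+2)}$. Otherwise $r<p$, and we take $|\Lambda|=1$ and $2^j\sim n^{1/(2(s-1/r)+2)}$. In both cases $\|g\|_{srq}\sim\kappa'$ and $\|g\|_p\sim\kappa'n^{-\gamma_2}$. A small constant $\kappa'$ gives $g\in\mathcal G_n$. □

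**Theorem 4.1** *Let $1\le p<\infty$, and suppose that $\mathcal F$ contains a density of Besov norm less than $L$.*

(i) *For every $n$ and every estimator $\hat f_n$, there is an NA sample of size $n$ with marginal density $f\in\mathcal F$ such that*

$$\mathbf E\|\hat f_n-f\|_p^p\gtrsim n^{-\gamma_2p}.$$

(ii) *For every sequence of estimators $(\hat f_n)$, there are a single $f\in\mathcal F$ and a single infinite NA sequence with marginal density $f$ such that, for infinitely many $n$,*

$$\mathbf E\|\hat f_n-f\|_p^p\gtrsim(\ln n)^{-p-1}n^{-\gamma_2p}.$$

*Proof* (i) For $\omega\in\{0,1\}$, let $\mathbf P_\omega=\frac12(\mathbf Q_{n,f_0}+\mathbf Q_{n,f_0+\omega g_n})$. By Lemma 4.2, this law is NA with marginal density $f_0+\omega g_n/2\in\mathcal F$. By the triangle inequality, the two events

$$\big\{\|\hat f_n-f_0-\omega g_n/2\|_p\ge\|g_n\|_p/4\big\},\qquad\omega\in\{0,1\},$$

cover the sample space. One of them has $\mathbf Q_{n,f_0}$-probability at least $1/2$, and hence probability at least $1/4$ under the corresponding $\mathbf P_\omega$. Lemma 4.3 gives the claim.

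(ii) Put $n_0=0$, and for $m\ge1$ put $n_m=2^{2^m}$ and $N_m=n_m-n_{m-1}$. Given $f_0,\dots,f_{m-1}$, let $\Pi_m=\bigotimes_{l=1}^m\mathbf Q_{N_l,f_{l-1}}$. As in (i), choose $\omega_m\in\{0,1\}$ so that $f_m=f_{m-1}+\omega_m2^{-m-1}g_{n_m}$ satisfies

$$\Pi_m\big(\|\hat f_{n_m}-f_m\|_p\ge2^{-m-2}\|g_{n_m}\|_p\big)\ge\frac12.\tag{9}$$

Let $f=\lim f_m$. By convexity and closedness, $f$, $f_{m-1}$ and $2f-f_{m-1}$ lie in $f_0+\mathcal G_1$, and $2(f-f_{m-1})\in\mathcal G_{n_m}\subseteq\mathcal G_{N_m}$.

Concatenate independent blocks, the $m$th having law $\frac12(\mathbf Q_{N_m,f_{m-1}}+\mathbf Q_{N_m,2f-f_{m-1}})$. By Lemma 4.2 and Theorem 1.3, the resulting sequence is NA with marginal density $f$. The law of its first $n_m$ terms is at least $2^{-m}\Pi_m$. Moreover, $\|f-f_m\|_p\lesssim2^{-m}n_m^{-2\gamma_2}$, because $n_{m+1}=n_m^2$. So for large $m$, (9) gives

$$\mathbf E\|\hat f_{n_m}-f\|_p^p\gtrsim2^{-m}\big(2^{-m}n_m^{-\gamma_2}\big)^p.$$

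Since $2^m=\log_2n_m$, the proof is complete. □

**Remark 4.1** NA implies ND, and $\gamma_2<\gamma_1$. Hence Theorem 4.1 refutes (3) in each of the three cases of [12, Theorem 3.1], however the estimator is tuned. By part (ii), allowing the constant to depend on the density and the sequence does not help. For example, when $s=2$, $r=1$ and $p=2$, the rate stated in [12] is $n^{-4/5}$ and the minimax rate over ND samples is $n^{-2/3}$, both up to logarithms.

The sequence in (ii) need not be stationary, and [12] does not assume stationarity. We make no claim about results that impose stationarity or further covariance conditions.

**Remark 4.2** Under the assumption of Theorem 4.1, the case $d=2$ of Theorem 3.1 is optimal over ND samples, and over NA samples, up to a power of $\ln n$. For $r\ge p$, Theorems 2.1 and 4.1 give the exact minimax order $n^{-sp/(2s+2)}$. In that range the linear bound of [12, Theorem 2.1] therefore fails as well.
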